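# ON THE POSSIBLE LIMIT LAWS OF WEIGHTED $L_p$ FUNCTIONALS OF THE UNIFORM EMPIRICAL PROCESS OVER $[\lambda/n,\,1-\lambda/n]$

Claude

*Autonomous unpublished manuscript*

The $p$th absolute power of the uniform empirical process, $1\le p<\infty$, is integrated against an arbitrary fixed weight, after intervals of length asymptotic to $\lambda/n$, $0<\lambda<\infty$, have been removed at both ends. All nondegenerate limit laws under centering and scaling are found, with necessary and sufficient conditions for convergence. They are centered Brownian integrals, the normal law, and a two-parameter family of Poisson functionals. For the last family, regular or rapid variation of the integrated weight and a balance between its two ends are shown to be necessary.

*AMS subject classifications.* Primary 60F05; secondary 62G30, 60G55.

*Key words and phrases.* Domains of attraction, converse limit theorems, weighted Cramér–von Mises statistics, Poisson process, regular variation.

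## 1. Introduction.

Write $E_n$ for the empirical distribution function of $n$ independent uniform-$(0,1)$ random variables (r.v.'s), and put
$$e_n(s)=n^{1/2}(E_n(s)-s),\qquad 0\le s\le1 .$$
By a *weight* we mean any nonzero Borel measure $\mu$ on $(0,1)$ that is finite on compact sets. The usual example is $\mu(ds)=ds/q(s)$. Throughout, $1\le p<\infty$, the weight does not depend on $n$, and $\{s_n\}$ is a positive sequence with
$$ns_n\to\lambda,\qquad 0<\lambda<\infty. \tag{1.1}$$
Our subject is
$$T_n=\int_{[s_n,1-s_n]}|e_n(s)|^p\,\mu(ds), \tag{1.2}$$
which is finite for every weight. We ask for which $\mu$ there are constants $a_n>0$, $b_n$ and a nondegenerate r.v. $\xi$ such that
$$(T_n-b_n)/a_n\to_{\mathscr D}\xi, \tag{1.3}$$
and which $\xi$ can occur.

Csörgő and Horváth (1988) found three kinds of behaviour near an endpoint. If $s^{p/2}/q(s)$ is integrable, the limit is an integral of a Brownian bridge. The weight $q(s)=(s(1-s))^{p/2+1}$ gives a normal limit. If $q$ varies regularly with exponent greater than $p/2+1$, the limit is a Poisson integral. Csörgő, Horváth and Shao (1993) showed that the integrability condition is also necessary for convergence to the Brownian integral without normalization; see also Csörgő and Horváth (1993).

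For $p=1$ and integration over all of $(0,1)$, del Barrio, Giné and Matrán (1999) obtained centered Brownian integrals under a finite variance condition, and normal and Poisson limits under regular variation. Del Barrio, Giné and Utzet (2005) developed such a theory for $L_2$ functionals of the quantile process, and Horváth and Rice (2020) treated CUSUM processes. A recent survey of the related transportation problems is del Barrio, González-Sanz, Loubes and Rodríguez-Vítores (2025). In the heavy weighted results of these papers regular variation is an assumption. We know of no published converse that allows arbitrary $a_n$ and $b_n$.

Here we solve problem (1.3) for every $p\in[1,\infty)$ and every weight. The answer plays the role for $T_n$ that the classical theorems on domains of attraction play for sums and maxima. It concerns the limits of integration in (1.1) and (1.2). Other limits of integration and the quantile process are not treated.

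The main difficulty is the converse for heavy weights. A subsequential limit is then the sum of two independent Poisson integrals with unknown weights, and only the law of the sum is given, up to an affine map. This law has moments of all orders, so there is no power tail from which regular variation could be read off. We use instead the doubly exponential growth of $E\exp(\beta Z^{1/p})$ as $\beta\to\infty$, where $Z$ is a Poisson integral. This growth is strictly monotone for a lexicographic order on weights (Lemma 4.5). A weight that is not a power has two dilations that are strictly ordered, so they cannot lead to the same limit law.

Section 2 contains the theorems, Section 3 collects the known facts that we use, and the proofs are in Section 4.

## 2. Results.

Let $\mu_1$ be the restriction of $\mu$ to $(0,1/2]$, and let $\mu_2$ be the image under $s\mapsto1-s$ of its restriction to $(1/2,1)$. Define
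$$Q_i(s)=\mu_i[s,\infty),\qquad Q=Q_1\vee Q_2,\qquad V(s)=\int_s^{1/2}t^{p-1}Q^2(t)\,dt .$$
Both $Q(s)$ and $V(s)$ are positive for small $s$. Let $B$ be a Brownian bridge. We start with light weights.

**THEOREM 2.1.** *Assume* (1.1) *and*
$$V(0)<\infty. \tag{2.1}$$
*As $\delta\downarrow0$, the r.v.'s $\zeta_\delta=\int_{[\delta,1-\delta]}(|B(s)|^p-E|B(s)|^p)\,\mu(ds)$ converge in mean square to a nondegenerate r.v. $\zeta$, and $T_n-ET_n\to_{\mathscr D}\zeta$.*

The next theorem covers the borderline weights.

**THEOREM 2.2.** *Assume* (1.1) *and*
$$V(0)=\infty,\qquad V\text{ is slowly varying at zero}. \tag{2.2}$$
*Then $\operatorname{Var}T_n\asymp V(s_n)$, and $(T_n-ET_n)/(\operatorname{Var}T_n)^{1/2}$ converges in distribution to the standard normal law.*

For heavy weights, let $N$ be a right-continuous Poisson process of rate one, and put $X(t)=N(t)-t$. Define
$$Z_\gamma=\gamma\lambda^\gamma\int_\lambda^\infty|X(t)|^pt^{-\gamma-1}\,dt\quad(p/2<\gamma<\infty),\qquad Z_\infty=|X(\lambda)|^p .$$
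Let $Z'_\gamma$ be an independent copy of $Z_\gamma$. We read $t^{-\infty}$ as $0$ for $t>1$.

**THEOREM 2.3.** *Assume* (1.1). *Suppose that, for some $p/2<\gamma\le\infty$ and $0\le\theta\le1$,*
$$\lim_{s\downarrow0}\frac{Q(ts)}{Q(s)}=t^{-\gamma}\ \text{ for all }t>1,\qquad \lim_{n\to\infty}\frac{Q_1(s_n)\wedge Q_2(s_n)}{Q(s_n)}=\theta. \tag{2.3}$$
*Then $n^{p/2}T_n/Q(s_n)\to_{\mathscr D}Z_\gamma+\theta Z'_\gamma$.*

For finite $\gamma$ this is essentially a two-sided form of (2.27) in Csörgő and Horváth (1988). Our main result says that these three theorems exhaust the possibilities.

**THEOREM 2.4.** *Let $1\le p<\infty$, let $\mu$ be any weight, and assume* (1.1). *Then* (1.3) *holds for some $a_n>0$, $b_n$ and nondegenerate $\xi$ if and only if one of* (2.1), (2.2) *and* (2.3) *holds, the last with some $p/2<\gamma\le\infty$ and $0\le\theta\le1$. In that case one may take $b_n=ET_n$ and $a_n^2=\operatorname{Var}T_n$.*

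Two r.v.'s are *of the same type* if the law of one is the image of the law of the other under an increasing affine map.

**COROLLARY 2.1.** *Assume* (1.1). *A normal limit in* (1.3) *is possible if and only if* (2.2) *holds. A limit of the type of $Z_\gamma+\theta Z'_\gamma$ is possible if and only if* (2.3) *holds with the same $\gamma$ and $\theta$.*

**REMARK 2.1.** Let $\mu(ds)=ds/(s^{p/2+1}L(s))$ on $(0,1/2]$, with $L$ slowly varying. By Karamata's theorem, $Q(s)\sim(2/p)s^{-p/2}/L(s)$ and $V$ is slowly varying. Thus a limit law always exists. It is normal exactly when $\int ds/(sL^2(s))$ diverges at zero.

**REMARK 2.2.** Let $\mu(ds)=s^{-\gamma-1}(2+\sin\log s)\,ds$ on $(0,1/2]$. If $\gamma=p/2$, then (2.2) holds and the limit is normal. If $\gamma>p/2$, then $s^\gamma Q(s)$ is asymptotic to a nonconstant periodic function of $\log s$, and no centering and scaling gives a nondegenerate limit. The weight $\exp\{1/(s(1-s))\}\,ds$ on $(0,1)$ has $\gamma=\infty$ and $\theta=1$, so its limit law is discrete.

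## 3. Tools and background.

Let $S_1<S_2<\cdots$ be the points of $N$ and $\{\mathscr F_t\}$ its filtration. For a functional $F$ of $N$, put $D_tF=F(N+1_{[t,\infty)})-F(N)$.

**THEOREM 3.1.** (i) *For measurable $f\ge0$,*
$$E\sum_jf(S_j,N)=\int_0^\infty Ef(t,N+1_{[t,\infty)})\,dt .$$

(ii) *If $EF^2+\int_0^\infty E(D_tF)^2dt<\infty$, then $F-EF=\int_0^\infty g\,dX$, where $g(t)$ is the predictable version of $E(D_tF\mid\mathscr F_{t-})$.*

(iii) *If moreover $|D_tF|\le h(t)$, with $h$ nonrandom, bounded and square integrable, then*
$$\log Ee^{\beta(F-EF)}\le\int_0^\infty(e^{\beta h}-1-\beta h)\,dt,\qquad\beta\ge0 .$$

Part (i) is Mecke's formula [Last and Penrose (2018), Theorem 4.1]. Part (ii) is the Clark–Ocone formula [Wu (2000), Last and Penrose (2011)]. Part (iii) is a standard consequence, since $\exp\{\beta\int_0^tg\,dX-\int_0^t(e^{\beta g}-1-\beta g)\,du\}$ is a supermartingale and $|g|\le h$.

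We need the following case of the martingale central limit theorem [Jacod and Shiryaev (2003), Section VIII.3].

**THEOREM 3.2.** *Let $g_n$ be predictable, with $E\int g_n^2\,dt<\infty$. If $\int g_n^2\,dt\to_Pv$ for a constant $v\ge0$, and $E\int g_n^4\,dt\to0$, then $\int g_n\,dX$ converges in distribution to the centered normal law with variance $v$.*

The next result compares the sample with a Poisson process of intensity $n$ on $(0,1)$.

**THEOREM 3.3.** (i) *On either half of $(0,1)$, the law of the configuration of sample points has a density with respect to that of the Poisson points, and this density is bounded by an absolute constant.*

(ii) *On $(0,\delta)\cup(1-\delta,1)$, where $0<\delta<1/2$, the two configurations can be coupled so that they agree with probability at least $1-2\delta$.*

In (i), the density at a configuration of $k$ points is $P\{N(n/2)=n-k\}/P\{N(n)=n\}$, which is bounded by Stirling's formula. Part (ii) follows from the bound of Barbour and Hall (1984) for the total variation distance between binomial and Poisson laws.

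The following inequality is due to Paouris and Valettas (2018). It is used only in Corollary 2.1.

**THEOREM 3.4.** *There is an absolute constant $c>0$ such that every nondegenerate, square integrable, convex function $Y$ of a Gaussian vector satisfies*
$$P\{Y\le EY-t(\operatorname{Var}Y)^{1/2}\}\le e^{-ct^2},\qquad t>1 .$$

We also use the convergence of types theorem: nondegenerate limits of one sequence under two increasing affine normalizations are of the same type.

## 4. Proofs.

The letters $c$ and $C$ denote positive constants that may change from line to line, and $\|\cdot\|_r$ is the norm of $L_r(P)$. A finite measure $\nu$ on $(0,\infty)$ has mass $|\nu|$ and left-continuous tail $M(t)=\nu[t,\infty)$, $t\ge0$. Indices and primes on $\nu$ are inherited by $M$. Put
$$Z(\nu)=\int|X(t)|^p\,\nu(dt),\qquad Y(\nu)=Z(\nu)-EZ(\nu),$$
$$\sigma^2(\nu)=\int_0^\infty t^{p-1}M^2(t)\,dt,\qquad \eta(\nu)=\sup_t t^{p/2}M(t).$$
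We write $Z'(\nu)$ when $N$ is replaced by an independent copy.

**LEMMA 4.1.** *Let $\nu$ and $\nu_n$ have bounded supports contained in $[\lambda/2,\infty)$, and let $\sigma(\nu_n)\le1$. The following hold with constants that depend only on $p$, $\lambda$ and their subscripts.*

(a) *$\operatorname{Var}Z(\nu)\ge c\,\sigma^2(\nu)$, and $\|Y(\nu)\|_r\le C_r\sigma(\nu)$ for $r\ge1$.*

(b) *If $\eta(\nu_n)\to0$ and $\operatorname{Var}Z(\nu_n)\to v$, then $Y(\nu_n)$ converges in distribution to the centered normal law with variance $v$.*

(c) *If $|\nu_n|\to0$, then $\limsup_n\|Y(\nu_n)\|_r\le Cr^{p/2}$ for every even $r$.*

(d) *If $|\nu_n|\ge m>0$, then $\|Y(\nu_n)\|_r\ge c_m(r/\log r)^p$ for $r\ge r_m$.*

**PROOF.** The function $\Delta(x)=|x+1|^p-|x|^p$ is nondecreasing, and $|\Delta(x)|\le p(1+|x|)^{p-1}$. By Theorem 3.1(ii), $Y(\nu)=\int g\,dX$ with
$$g(t)=\int_{[t,\infty)}k(X(t-),u-t)\,\nu(du),\qquad k(x,v)=E\Delta(x+X(v)).$$
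Moreover,
$$\|g(t)\|_r\le\int_{[t,\infty)}\|\Delta(X(u))\|_r\,\nu(du)\le C_rd(t),\qquad d(t)=\int_{[t,\infty)}u^{(p-1)/2}\nu(du). \tag{4.1}$$
We have $d(t)\le C\sum_{j\ge0}(2^jt)^{(p-1)/2}M(2^jt)$. The $j$th term has norm $2^{-j/2}\sigma$ in $L_2(dt)$ and is at most $2^{-j/2}t^{-1/2}\eta$. Also, $d$ is nonincreasing and is constant on $[0,\lambda/2]$. Hence
$$\int_0^\infty d^2(t)\,dt\le C\sigma^2,\qquad d(t)\le C(\sigma\wedge\eta)(1+t)^{-1/2}. \tag{4.2}$$

Let $r$ be even, $Y_t=\int_0^tg\,dX$ and $y(t)=1+EY_t^r$. Itô's formula and Hölder's inequality give
$$y'\le\sum_{j=2}^r\binom rj y^{1-j/r}\|g\|_r^j .$$
Integrating the resulting bound for $(y^{2/r})'$, and using $y\ge1$, we get
$$\|Y(\nu)\|_r^2\le1+(r-1)\int\|g\|_r^2\,dt+C_r\sum_{j=3}^r\int\|g\|_r^j\,dt. \tag{4.3}$$
The right side is bounded when $\sigma(\nu)=1$. By homogeneity, this proves the upper bound in (a).

For the lower bound, let $X'$ and $X''$ be independent copies of $X$, and put
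$$w(t,v)=E|\Delta(X(t)+X''(v))-\Delta(X'(t)+X''(v))| .$$
This function is continuous and positive for $t>0$, $v\ge0$. Indeed, $\Delta<1$ on $(-\infty,0)$ and $\Delta\ge1$ on $[0,\infty)$. Further, $t^{-(p-1)/2}\Delta(t^{1/2}x)\to p|x|^{p-1}\operatorname{sgn}x$ as $t\to\infty$, locally uniformly in $x\ne0$. Apply the central limit theorem and Fatou's lemma along sequences on which $t\to\infty$ and $v/t$ converges. Together with compactness, this gives
$$w(t,v)\ge ct^{(p-1)/2},\qquad t\ge\lambda/4,\quad 0\le v\le t .$$
Let $\tilde g(t)$ be $g(t)$ with $X'$ in place of $X$. Since $\Delta$ is monotone,
$$E|g(t)-\tilde g(t)|=\int_{[t,\infty)}w(t,u-t)\,\nu(du).$$
As $\nu[t,2t]=0$ for $t<\lambda/4$, it follows that
$$\operatorname{Var}Z(\nu)\ge\int_0^\infty\operatorname{Var}g(t)\,dt\ge c\int_0^\infty t^{p-1}\nu[t,2t]^2\,dt\ge c\,\sigma^2(\nu).$$
The last step uses $M(t)\le\sum_{j\ge0}\nu[2^jt,2^{j+1}t]$ and Minkowski's inequality.

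(b) Let $f$ have polynomial growth. The r.v. $D_uf(N(t))$ is the same for all $u\le t$, so the second moment of its conditional expectation given $\mathscr F_u$ is nondecreasing in $u$. Theorem 3.1(ii) then gives
$$\operatorname{Var}E(f(N(t))\mid\mathscr F_s)\le(s/t)\operatorname{Var}f(N(t)),\qquad s<t ,$$
a form of the maximal correlation inequality of Dembo, Kagan and Shepp (2001). Since $g^2(t)$ is a.s. such a function of $N(t)$, (4.1) and (4.2) yield
$$\operatorname{Var}\int g^2dt\le C\iint_{s<t}(s/t)^{1/2}d^2(s)d^2(t)\,ds\,dt\le C\eta^2\sigma^2 .$$
Also $E\int g^4dt\le C\eta^2\sigma^2$. Theorem 3.2 now applies.

(c) For every $R$, $d(0)\le R^{(p-1)/2}|\nu_n|+CR^{-1/2}$. Thus $\sup d\to0$. The last sum in (4.3) therefore tends to zero, and so does $\int_0^R\|g\|_r^2dt$ for each $R$. By convergence of moments in the central limit theorem, there is $R=R(r)$ such that $\|\Delta(X(u))\|_r\le C(ru)^{(p-1)/2}$ for $u\ge R$, with $C$ independent of $r$. So the upper limit of the right side of (4.3) is at most $1+Cr^p$.

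(d) Put $h_u(x)=E|x+X(u-\lambda/2)|^p$ for $u\ge\lambda/2$. Jensen's inequality, convexity and the mean value theorem give, respectively,
$$h_u(x)\ge|x|^p,\qquad h_u(x)\ge h_u(0)-C|x|u^{(p-1)/2},\qquad E|X(u)|^p\le h_u(0)+Cu^{(p-1)/2}.$$
Hence, for $x\ge1$ and $R\ge1$,
$$E\big(Y(\nu_n)\mid X(\lambda/2)=x\big)\ge\nu_n(0,R)\,(x^p-CR^{p/2})-Cx\,d(R).$$
By (4.2) and $M_n(R)\le d(R)$, we can choose $R=R(m)$ so that $\nu_n(0,R)\ge m/2$ and $Cd(R)\le m/8$. The right side is then at least $mx^p/8$ for large $x$. Take $x=j-\lambda/2$ with $j=\lfloor r/\log r\rfloor$. Since $P\{N(\lambda/2)=j\}^{1/r}\to e^{-1}$, the conditional Jensen inequality proves (d). □

Let $\nu_{i,n}$ be the image under $s\mapsto ns$ of the restriction of $\mu_i$ to $[s_n,\infty)$. Its tail is $Q_i((t/n)\vee s_n)$, and for large $n$ its support lies in $[\lambda/2,n/2]$. Define
$$\sigma_n^2=\sigma^2(\nu_{1,n})+\sigma^2(\nu_{2,n})\asymp n^pV(s_n)+Q^2(s_n), \tag{4.4}$$
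$$T_n^*=Z(\nu_{1,n})+Z'(\nu_{2,n}),\qquad \xi_n=\frac{n^{p/2}T_n-ET_n^*}{\sigma_n},\qquad \xi_n^*=\frac{T_n^*-ET_n^*}{\sigma_n}.$$

**LEMMA 4.2.** *With $C$ independent of $r\ge1$,*
$$\|\xi_n\|_r+\|\xi^*_n\|_r\le C\sum_{i=1}^2\|Y(\nu_{i,n}/\sigma_n)\|_r\le C_r. \tag{4.5}$$
*If $V(0)=\infty$, there is a coupling with $\xi_n-\xi_n^*\to_P0$, and every subsequential limit law of $\xi_n$ is nondegenerate.*

**PROOF.** Split $n^{p/2}T_n$ at $1/2$ and reflect the right half. Almost surely no sample point is an atom of $\mu$, so the conventions at jumps do not matter. Theorem 3.3(i) and Lemma 4.1(a) give (4.5).

If $V(0)=\infty$, then $n^{p/2}=o(\sigma_n)$. Let $\delta_n\to0$ so slowly that $n^{p/2}\mu[\delta_n,1-\delta_n]=o(\sigma_n)$. The contributions of $[\delta_n,1-\delta_n]$ to $n^{p/2}T_n$ and to $T_n^*$ then have expectations $o(\sigma_n)$. By Theorem 3.3(ii), the remaining contributions agree with probability tending to one. Finally, $\operatorname{Var}\xi_n^*\ge c$ by Lemma 4.1(a), and variances pass to the limit by (4.5). □

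We record two elementary facts, valid for small $s$:
$$-sV'(s)=s^pQ^2(s)\ \text{ a.e.},\qquad s^pQ^2(s)\le C\{V(s/2)-V(s)\}. \tag{4.6}$$
They show that $V$ is slowly varying if and only if
$$s^pQ^2(s)=o(V(s)),\qquad s\downarrow0. \tag{4.7}$$

**PROOF OF THEOREM 2.1.** By Donsker's theorem and uniform integrability, the centered contribution of $[\delta,1-\delta]$ to $T_n$ converges in distribution to $\zeta_\delta$. By Theorem 3.3(i) and Lemma 4.1(a), the contribution of any Borel set disjoint from $[\delta,1-\delta]$ has variance at most $C\{V(0)-V(\delta)\}$ for all large $n$. Fatou's lemma gives the same bound for $\operatorname{Var}(\zeta_{\delta'}-\zeta_\delta)$ when $\delta'<\delta$. Hence $\zeta$ exists and $T_n-ET_n\to_{\mathscr D}\zeta$.

The Hermite expansion of $|x|^p$ shows that $\operatorname{Cov}(|B(s)|^p,|B(t)|^p)>0$ for $0<s,t<1$. Thus $\operatorname{Var}\zeta\ge\operatorname{Var}\zeta_\delta>0$ for small $\delta$. □

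**PROOF OF THEOREM 2.2.** By (4.7) and $V(0)=\infty$,
$$\sup_{s\ge s_n}s^pQ^2(s)=o(V(s_n)).$$
Therefore $\sigma_n^2\asymp n^pV(s_n)$ and $\eta(\nu_{i,n}/\sigma_n)\to0$ for $i=1,2$. By Lemmas 4.1(b) and 4.2, every subsequence has a further subsequence along which $\xi_n$ converges, with all its moments, to a nondegenerate normal law. Both assertions follow. □

For heavy weights we use the condition
$$Q(ts)\le Ct^{-\rho}Q(s)\quad\text{for all }t\ge1\text{ and all small }s,\text{ with some }\rho>p/2. \tag{4.8}$$
The function $Q$ is nonincreasing and vanishes beyond $1/2$. By iteration, (4.8) therefore holds as soon as
$$\limsup_{s\downarrow0}a^{p/2}Q(as)/Q(s)<1\quad\text{for some }a>1. \tag{4.9}$$

Call a finite measure on $[\lambda,\infty)$ *admissible* if its tail is $O(t^{-\rho})$ for some $\rho>p/2$. An *admissible pair* $\omega=(\nu_1,\nu_2)$ consists of two admissible measures with $|\nu_1|\vee|\nu_2|=1$. For such a pair put
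$$M_\omega=M_1\vee M_2,\qquad Z(\omega)=Z(\nu_1)+Z'(\nu_2).$$
If $a\ge1$ and $M_\omega(a\lambda)>0$, the *dilation* $\omega^a$ is the admissible pair with tails
$$M_i(at)/M_\omega(a\lambda),\qquad t\ge\lambda,\quad i=1,2 .$$
A family of pairs is *invariant* if it contains all dilations of its members.

Let $\pi_\gamma$ be the probability measure with tail $P_\gamma(t)=(t/\lambda)^{-\gamma}$ for $t\ge\lambda$, and let $\pi_\infty$ be the unit mass at $\lambda$. Thus $Z(\pi_\gamma)=Z_\gamma$. If $M_\omega=P_\gamma$ with $\gamma<\infty$, then the sets
$$H_i=\{t\ge\lambda:M_i(t)=P_\gamma(t)\},\qquad i=1,2, \tag{4.10}$$
cover $[\lambda,\infty)$. They are closed, because $M_i$ is left-continuous, nonincreasing and at most $P_\gamma$. So if they are disjoint, one of them is all of $[\lambda,\infty)$.

**LEMMA 4.3.** *Assume* (4.8). *Then $V(0)=\infty$ and $\sigma_n\asymp Q(s_n)$. The sequence $\omega_n=(\nu_{1,n},\nu_{2,n})/Q(s_n)$ is relatively compact for weak convergence, and its set $\Omega$ of limit points is an invariant family of admissible pairs. If $\omega_n\to\omega$ along a subsequence, then $n^{p/2}T_n/Q(s_n)\to_{\mathscr D}Z(\omega)$ along it.*

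**PROOF.** Keeping $ts$ fixed in (4.8) gives $Q(s)\ge cs^{-\rho}$, so $V(0)=\infty$. The tails of $\omega_n$ are at most $1\wedge Ct^{-\rho}$. This gives $\sigma_n\asymp Q(s_n)$, relative compactness and admissibility.

Let $\omega_n\to\omega=(\nu_1,\nu_2)$. Almost surely, $X$ is locally bounded and continuous $\nu_i$-almost everywhere. So the integrals over $(0,R]$ converge a.s. whenever $R$ is not an atom of $\nu_1+\nu_2$. The expectations of the integrals over $(R,\infty)$ are uniformly small for large $R$. Thus $T_n^*/Q(s_n)\to_{\mathscr D}Z(\omega)$, and Lemma 4.2 transfers this to $T_n$.

Now let $a>1$ and $M_\omega(a\lambda)>0$. Suppose first that $a\lambda$ is not an atom of $\nu_1+\nu_2$. For $n'=\lfloor n/a\rfloor$ we have $ns_{n'}\to a\lambda$. Hence, along the subsequence,
$$Q_i(s_{n'})/Q(s_n)\to M_i(a\lambda),\qquad Q_i(t/n')/Q(s_n)\to M_i(at)$$
for all but countably many $t>\lambda$. This says that $\omega_{n'}\to\omega^a$. For general $a$, take $a_k\uparrow a$ avoiding the atoms. Then $\omega^{a_k}\to\omega^a$ by left-continuity, and $\Omega$ is closed. □

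**PROOF OF THEOREM 2.3.** Condition (2.3) implies (4.9), so Lemma 4.3 applies. Every $\omega\in\Omega$ has smaller mass $\theta$, and $M_\omega(t)=(t/\lambda)^{-\gamma}$ for $t>\lambda$. If $\gamma=\infty$, it follows that $\omega=(\pi_\infty,\theta\pi_\infty)$ up to order.

If $\gamma<\infty$, all dilations of $\omega$ have smaller mass $\theta$, and so $M_1\wedge M_2=\theta P_\gamma$. Either $\theta=1$ or the sets (4.10) are disjoint. In both cases $\omega=(\pi_\gamma,\theta\pi_\gamma)$ up to order. Lemma 4.3 completes the proof. □

The converse rests on the next three lemmas. For an admissible measure $\nu$, an admissible pair $\omega$ and $R>\lambda$, define
$$K_\nu(\beta)=\log Ee^{\beta Z(\nu)^{1/p}},\qquad K_\omega(\beta)=\log Ee^{\beta Z(\omega)^{1/p}},\qquad K_{\nu,R}(\beta)=\log Ee^{\beta F_R},$$
where $F_R\ge0$ is given by
$$F_R^p=\int N(t\wedge R)^p\,\nu(dt)=\sum_{S_j\le R}\{j^p-(j-1)^p\}M(S_j). \tag{4.11}$$
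Asymptotic statements about these functions refer to $\beta\to\infty$, with the measures fixed.

**LEMMA 4.4.** (a) *If $\nu\ne0$, then $\beta^{-1}\log K_\nu(\beta)\to|\nu|^{1/p}$.*

(b) *For each $\varepsilon>0$ and all large $R$, $K_\nu-K_{\nu,R}=O(e^{\varepsilon\beta})$.*

(c) *If $p=1$, then $K_\omega=K_{\nu_1}+K_{\nu_2}$. If $p>1$, then $K_\omega=K_{\nu_1}\vee K_{\nu_2}+O(e^{\varepsilon\beta})$ for each $\varepsilon>0$.*

**PROOF.** By Minkowski's inequality, $|D_t(Z(\nu)^{1/p})|\le M(t)^{1/p}$. This bound is square integrable, so Theorem 3.1(iii) gives
$$K_\nu(\beta)\le\beta EZ(\nu)^{1/p}+\beta^2e^{\beta|\nu|^{1/p}}\int_0^\infty M^{2/p}dt. \tag{4.12}$$
The argument does not require the support to lie in $[\lambda,\infty)$. Next,
$$|Z(\nu)^{1/p}-F_R|\le R|\nu|^{1/p}+W,\qquad W^p=\int_{(R,\infty)}|X(t)-X(R)|^p\,\nu(dt),$$
and $W$ is independent of $F_R$. We have $\log Ee^{-\beta W}\ge-\beta EW$. Also, (4.12) applied to a translate of $\nu|_{(R,\infty)}$ bounds $\log Ee^{\beta W}$. Hence, for $\beta\ge1$,
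$$-C\beta\le K_\nu-K_{\nu,R}\le C\beta^2\exp\{\beta M(R)^{1/p}\}.$$
This proves (b). Since $F_R\ge|\nu|^{1/p}N(\lambda)$, it also gives $K_\nu\ge\lambda(e^{\beta|\nu|^{1/p}}-1)-C\beta$. With (4.12), this proves (a).

Part (c) is clear for $p=1$. Let $p>1$, $A_1=Z(\nu_1)^{1/p}$, $A_2=Z'(\nu_2)^{1/p}$ and $A=Z(\omega)^{1/p}$. The lower bound follows from $A\ge A_1\vee A_2$. Fix $0<\delta<1$. If $A_2\le\delta A_1$, then $A\le A_1+\delta^{p-1}A_2$, and likewise with the indices exchanged. In the remaining case $A\le\vartheta(A_1+A_2)$, where $\vartheta=\vartheta(p,\delta)<1$. Therefore
$$e^{K_\omega(\beta)}\le e^{K_{\nu_1}(\beta)+K_{\nu_2}(\delta^{p-1}\beta)}+e^{K_{\nu_2}(\beta)+K_{\nu_1}(\delta^{p-1}\beta)}+e^{K_{\nu_1}(\vartheta\beta)+K_{\nu_2}(\vartheta\beta)}.$$
By (a), the last exponent is $o(K_{\nu_1}(\beta)\vee K_{\nu_2}(\beta))$. Choosing $\delta^{p-1}<\varepsilon$ proves (c). □

Let $\nu$ and $\nu'$ be admissible, with $|\nu'|=1$. We write $\nu\prec\nu'$ if, for some $t_0\ge\lambda$,
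$$M\le M'\ \text{ on }[0,t_0],\qquad M(t_0)<M'(t_0). \tag{4.13}$$
No inequality is required beyond $t_0$.

**LEMMA 4.5.** *If $|\nu'|=1$,* (4.13) *holds and $0<\kappa<M'(t_0)$, then $K_{\nu'}(\beta)-K_\nu(\beta)\ge e^{\kappa\beta}$ for all large $\beta$.*

**PROOF.** If $|\nu|<1$, use Lemma 4.4(a). So let $|\nu|=1$. Put $y_0=M(t_0)$ and choose $y$ with $\kappa\vee y_0<y<M'(t_0)$. Choose $\delta>0$ so small that $w=(1+\delta)^{p-1}$ satisfies
$$y/w>\kappa\vee(wy_0). \tag{4.14}$$
By Lemma 4.4(b), it is enough to show that for each fixed $R>t_0$,
$$K_{\nu',R}(\beta)-K_{\nu,R}(\beta)\ge ce^{\beta y/w}\quad\text{for large }\beta. \tag{4.15}$$

By (4.11), replacing $M$ by $M\vee(y1_{[0,t_0]})$ can only increase $K_{\nu,R}$. We make this replacement. We still have $M\le M'$ on $[0,t_0]$ and $M\le y_0$ on $(t_0,\infty)$. By left-continuity, there is now an interval $I$ of positive length, ending at $t_0$, on which
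$$M=y,\qquad M'-M\ge\varepsilon:=M'(t_0)-y>0 .$$
Let $[0,\ell]$ be the set on which $M=1$. Then $\ell\ge\lambda$, and $I$ lies to the right of $\ell$. Write $F'_R$ for the functional (4.11) of $\nu'$. Let $P_\beta$ be the probability with density proportional to $e^{\beta F_R}$, and $E_\beta$ its expectation.

We first show that under $P_\beta$ nearly all points of $[0,R]$ lie in $[0,\ell]$. Put
$$G=\{N(R)+1\le(1+\delta)N(\ell)\}.$$
By Minkowski's inequality,
$$N(\ell)\le F_R\le N(\ell)+\sum_{\ell<S_j\le R}M(S_j)^{1/p}.$$
Also $1_{G^c}\le\exp\{1+N(R)-N(\ell)-\delta N(\ell)\}$. Since $M<1$ on $(\ell,R]$,
$$\log E(e^{\beta F_R};G^c)\le1+\ell e^{\beta-\delta}+\int_\ell^Re^{1+\beta M(t)^{1/p}}dt=(\ell e^{-\delta}+o(1))e^\beta .$$
On the other hand, $K_{\nu,R}(\beta)\ge\ell(e^\beta-1)$. Thus, for large $\beta$,
$$P_\beta(G^c)\le\exp(-ce^\beta). \tag{4.16}$$

Adding a point at $t\in(\ell,R]$ increases $F_R^p$ by an amount between $pM(t)N(\ell)^{p-1}$ and $pM(t)(N(R)+1)^{p-1}$. Both the old and the new value of $F_R$ lie in $[N(\ell),N(R)+1]$. By the mean value theorem,
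$$M(t)/w\le D_tF_R\le wM(t)\quad\text{on }G. \tag{4.17}$$
In every case $0\le D_tF_R\le1$.

We now compare the two functionals. Since $F'_R\ge F'_{t_0}$ and $F_R\le F_{t_0}+N(R)-N(t_0)$,
$$F'_R-F_R\ge(F'_{t_0}-F_{t_0})-\{N(R)-N(t_0)\}. \tag{4.18}$$
Let $N(I)$ be the number of points in $I$. By (4.11),
$$(F'_{t_0})^p-F_{t_0}^p\ge\varepsilon pN(\ell)^{p-1}N(I).$$
As $F'_{t_0}\le N(R)$, this gives
$$F'_{t_0}-F_{t_0}\ge(\varepsilon/w)\,N(I)\,1\{N(R)\le(1+\delta)N(\ell)\}.$$
Mecke's formula, (4.16) and (4.17) therefore yield
$$E_\beta(F'_{t_0}-F_{t_0})\ge\frac\varepsilon w\int_IE_\beta(e^{\beta D_tF_R};G)\,dt\ge ce^{\beta y/w}$$
and
$$E_\beta\{N(R)-N(t_0)\}=\int_{t_0}^RE_\beta e^{\beta D_tF_R}\,dt\le R\{e^{\beta wy_0}+e^\beta P_\beta(G^c)\}.$$
By (4.14) and (4.16), the second quantity is $o(e^{\beta y/w})$. Finally, Jensen's inequality gives
$$K_{\nu',R}-K_{\nu,R}=\log E_\beta e^{\beta(F'_R-F_R)}\ge\beta E_\beta(F'_R-F_R).$$
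Together with (4.18), this proves (4.15). □

**LEMMA 4.6.** *Let $\Omega$ be a nonempty invariant family of admissible pairs such that all $Z(\omega)$, $\omega\in\Omega$, are of the same type. Then there are $p/2<\gamma\le\infty$ and $0\le\theta\le1$ such that every member of $\Omega$ equals $(\pi_\gamma,\theta\pi_\gamma)$ up to order.*

**PROOF.** If $Z(\omega')=_{\mathscr D}aZ(\omega)+b$, then $K_{\omega'}(\beta)=K_\omega(a^{1/p}\beta)+O(\beta)$. By Lemma 4.4, $\log K_\omega(\beta)\sim\beta$ for every admissible pair. Hence $a=1$. So the laws of the $Z(\omega)$ are translates of one another, and
$$K_{\omega'}-K_\omega=O(\beta),\qquad\omega,\omega'\in\Omega. \tag{4.19}$$

*Step 1. Comparisons that cannot occur.* For $p>1$, Lemmas 4.4(c) and 4.5 and (4.19) show that
$$\text{there are no }\omega,\omega'\in\Omega\text{ and }j\text{ with both }\nu_1\prec\nu'_j\text{ and }\nu_2\prec\nu'_j. \tag{4.20}$$
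We claim that, for every $p\ge1$, there are no $\omega,\omega'\in\Omega$, $j$ and $0<\alpha<\infty$ with
$$M_\omega(t)\le(t/\lambda)^{-\alpha}<M'_j(t)\quad\text{for all }t>\lambda\text{ close to }\lambda. \tag{4.21}$$
For $p>1$ this is a case of (4.20).

Let $p=1$. Then $K_{\nu,R}=\int_0^R(e^{\beta M}-1)\,dt$. For $|\nu|\le1$ it follows that $e^{-\beta}K_\nu(\beta)\to\ell(\nu)$, the length of the set $\{t\ge0:M(t)=1\}$. By (4.19), $\ell(\nu_1)+\ell(\nu_2)$ is constant on $\Omega$. If some $\ell(\nu_i)$ exceeded $\lambda$, a dilation with $1<a<\ell(\nu_i)/\lambda$ would strictly reduce this sum. So each $\ell(\nu_i)$ is $\lambda$ or $0$, according as $|\nu_i|=1$ or not. The number of components of mass one is therefore constant on $\Omega$.

If this number is two, invariance gives $\nu_1=\nu_2$, and hence $K_\omega=2K_{\nu_1}$, for every $\omega$. If it is one, then $K_\omega=K_{\nu_1}\vee K_{\nu_2}+O(e^{\kappa_0\beta})$ for some $\kappa_0=\kappa_0(\omega)<1$. Under (4.21), Lemma 4.5 applies to both $\nu_i$ with $t_0$ arbitrarily close to $\lambda$, and so with every $\kappa<1$. In both cases this contradicts (4.19), and the claim follows.

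*Step 2. The larger tail is a power.* If $M_\omega=0$ on $(\lambda,\infty)$ for all $\omega\in\Omega$, then every pair has a component $\pi_\infty$. In that case we put $\gamma=\infty$ and go to Step 4.

Otherwise, for $u\ge0$ put
$$\psi_i(u)=-\log M_i(\lambda e^u),\qquad\psi=\psi_1\wedge\psi_2 .$$
These functions take values in $[0,\infty]$. They are nondecreasing and left-continuous, hence lower semicontinuous. Let $\Gamma$ be the set of all finite derivatives $\psi_i'(v)$ at points $v>0$ where $\psi_i(v)=\psi(v)<\infty$, as $\omega\in\Omega$ and $i$ vary.

Consider a chord of some $\psi$, over an interval $[u_1,u_2]$ with $\psi(u_1)<\infty$, and let $m\in[0,\infty]$ be its slope. Suppose first that $m<\infty$. By Lebesgue's theorem on monotone functions, $\psi'\le m$ on a subset of $[u_1,u_2]$ of positive measure. At almost every point of this set, an index $i$ with $\psi_i=\psi$ also has $\psi_i'=\psi'$, because $\psi_i-\psi$ has a minimum there. Some chord has finite slope, so $\Gamma$ is nonempty. We have also shown that every chord has slope at least $\gamma:=\inf\Gamma$.

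Suppose that a chord has slope $m>\gamma$, and choose $\gamma<\alpha<m$. The function $\psi(u)-\alpha u$ attains its minimum over $[u_1,u_2]$ at some $u_0<u_2$. The dilation of the corresponding pair by $e^{u_0}$ satisfies the first inequality in (4.21). There is also an element of $\Gamma$ smaller than $\alpha$, attained by some pair at some point $v$. The dilation of that pair by $e^v$ has a component satisfying the second inequality in (4.21). This contradicts Step 1.

Thus all chords have slope $\gamma$, and $M_\omega=P_\gamma$ on $[\lambda,\infty)$ for all $\omega\in\Omega$. Admissibility gives $\gamma>p/2$.

*Step 3. One component is the larger one throughout.* We show that every $\omega\in\Omega$ has a component equal to $\pi_\gamma$. For $p=1$, Step 1 and invariance show that either $\nu_1=\nu_2$ or the sets (4.10) are disjoint. Either case gives the assertion.

For $p>1$ put
$$\tau(\omega)=\max_{i=1,2}\ \inf\{t\ge\lambda:M_i(t)<P_\gamma(t)\},\qquad\inf\varnothing=\infty .$$
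If $\tau(\omega)<\tau(\omega')$ and $j$ attains the maximum for $\omega'$, then $\nu_1\prec\nu'_j$ and $\nu_2\prec\nu'_j$. By (4.20), $\tau$ is therefore constant on $\Omega$.

Suppose that its value is finite. Then $M_2(t)<P_\gamma(t)$ for some $t$, and after a dilation we may assume $|\nu_2|<1$. For $a>1$ close to one, $M_2<P_\gamma$ on $[\lambda,a\lambda]$, and hence $M_1=P_\gamma$ there. It follows that $\tau(\omega^a)=\tau(\omega)/a$, a contradiction. So $\tau=\infty$, which is the assertion.

*Step 4. The other component.* Up to order, each $\omega\in\Omega$ has the form $(\pi_\gamma,\nu)$. Divide the Laplace transform of $Z(\omega)$ by that of $Z_\gamma$. This shows that the laws of the r.v.'s $Z(\nu)$ are translates of one another. By Lemma 4.4(a), the mass $|\nu|$ has the same value $\theta$ for all $\omega\in\Omega$.

If $\gamma=\infty$, then $\nu$ is concentrated at $\lambda$ and we are done. If $\gamma<\infty$, the statement applied to $\omega^a$ gives $\nu[a\lambda,\infty)=\theta a^{-\gamma}$ for all $a\ge1$. Thus $\nu=\theta\pi_\gamma$. □

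**PROOF OF THEOREM 2.4.** Sufficiency follows from Theorems 2.1–2.3. The limit in Theorem 2.3 is nondegenerate by Lemma 4.4(a).

Under (2.1) we have $\sigma_n^2\asymp n^p$. So (4.5) gives $\operatorname{Var}T_n\to\operatorname{Var}\zeta$, and the mean and standard deviation can be used.

Now assume (1.3) and $V(0)=\infty$. By Lemma 4.2 and the convergence of types theorem, every subsequential limit of $\xi_n$ is of the type of $\xi$. Along such a subsequence all moments of $\xi_n$ and $\xi_n^*$ converge to those of the limit. This proves the last assertion of the theorem. It remains to derive (2.2) or (2.3).

If $Q(s_n)/\sigma_n\to0$ along a subsequence, then (4.5) and Lemma 4.1(c) give
$$\|\xi\|_r=O(r^{p/2})\quad\text{for even }r. \tag{4.22}$$
By independence and Jensen's inequality, $\|\xi_n^*\|_r\ge\|Y(\nu_{i,n}/\sigma_n)\|_r$ for both $i$. So if $Q(s_n)/\sigma_n$ is bounded away from zero along a subsequence, Lemma 4.1(d) gives
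$$\|\xi\|_r\ge c(r/\log r)^p\quad\text{for large }r. \tag{4.23}$$
These conclusions are incompatible. Hence either $Q(s_n)/\sigma_n\to0$ or $\liminf Q(s_n)/\sigma_n>0$.

In the first case, (4.4) gives $s_n^pQ^2(s_n)=o(V(s_n))$. For small $s$ choose $n$ with $s/2\le s_n\le s$. Both $s^pQ^2(s)$ and $V(s_n)-V(s)$ are at most $Cs_n^pQ^2(s_n)$. Hence (4.7) holds, and so does (2.2).

In the second case, $V(s_n)\le Cs_n^pQ^2(s_n)$. For small $s$ choose $n$ with $s\le s_n\le2s$. Then
$$V(s)\le V(s_n)+Cs^pQ^2(s)\le Cs^pQ^2(s).$$
By (4.6), $-sV'(s)\ge cV(s)$ almost everywhere near zero. For fixed $a\ge2$ and small $s$ it follows that
$$(as)^pQ^2(as)\le CV(as/2)\le Ca^{-c}V(s)\le Ca^{-c}s^pQ^2(s),$$
with constants independent of $a$. A large $a$ gives (4.9), so Lemma 4.3 applies.

Each $Z(\omega)$, $\omega\in\Omega$, is nondegenerate by Lemma 4.4, and hence is of the type of $\xi$. By Lemma 4.6, all limit points of $\omega_n$ equal one pair $(\pi_\gamma,\theta\pi_\gamma)$ up to order. This gives the second relation in (2.3). It also gives $Q(ts_n)/Q(s_n)\to t^{-\gamma}$, locally uniformly in $t>1$.

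For small $s$, let $n$ be the largest index with $s_n\ge s$. Then $s_n\sim s_{n+1}\sim s$ and
$$Q(ts)/Q(s_{n+1})\le Q(ts)/Q(s)\le Q(ts)/Q(s_n).$$
The first relation in (2.3) follows. □

**PROOF OF COROLLARY 2.1.** By Theorems 2.1–2.4, we only have to distinguish the types.

Under (2.1) or (2.2), relation (4.7) holds. Thus $Q(s_n)=o(\sigma_n)$, and by (4.5) and Lemma 4.1(c) the limit satisfies (4.22). Under (2.3) we have $\sigma_n\asymp Q(s_n)$, and the limit satisfies (4.23). So the limits of Theorem 2.3 differ in type from the others. The pairs $(\pi_\gamma,\theta\pi_\gamma)$ are fixed by dilations. Lemma 4.6, applied to a family of two such pairs, shows that different parameters give different types.

It remains to show that $\zeta$ is not normal. Put $v_\delta=\operatorname{Var}(\zeta-\zeta_\delta)$. The r.v. $\zeta_\delta$ is bounded below, which settles the matter if $v_\delta=0$ for some $\delta$. Otherwise, approximation by Riemann sums shows that $\zeta-\zeta_\delta$ is a mean square limit of centered convex functions of Gaussian vectors. Theorem 3.4 then gives
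$$\limsup_{x\to\infty}x^{-2}\log P\{\zeta<-x\}\le-c/v_\delta .$$
Since $v_\delta\to0$, the left side equals $-\infty$. This excludes a nondegenerate normal law. □

## REFERENCES

BARBOUR, A. D. and HALL, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* **95** 473–480.

CSÖRGŐ, M. and HORVÁTH, L. (1988). On the distributions of $L_p$ norms of weighted uniform empirical and quantile processes. *Ann. Probab.* **16** 142–161.

CSÖRGŐ, M. and HORVÁTH, L. (1993). *Weighted Approximations in Probability and Statistics.* Wiley, Chichester.

CSÖRGŐ, M., HORVÁTH, L. and SHAO, Q.-M. (1993). Convergence of integrals of uniform empirical and quantile processes. *Stochastic Process. Appl.* **45** 283–294.

DEL BARRIO, E., GINÉ, E. and MATRÁN, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Ann. Probab.* **27** 1009–1071.

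DEL BARRIO, E., GINÉ, E. and UTZET, F. (2005). Asymptotics for $L_2$ functionals of the empirical quantile process, with applications to tests of fit based on weighted Wasserstein distances. *Bernoulli* **11** 131–189.

DEL BARRIO, E., GONZÁLEZ-SANZ, A., LOUBES, J.-M. and RODRÍGUEZ-VÍTORES, D. (2025). Distributional limit theory for optimal transport. arXiv:2505.19104.

DEMBO, A., KAGAN, A. and SHEPP, L. A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli* **7** 343–350.

HORVÁTH, L. and RICE, G. (2020). Limit results for $L^p$ functionals of weighted CUSUM processes. arXiv:2010.02476.

JACOD, J. and SHIRYAEV, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, Berlin.

LAST, G. and PENROSE, M. D. (2011). Martingale representation for Poisson processes with applications to minimal variance hedging. *Stochastic Process. Appl.* **121** 1588–1606.

LAST, G. and PENROSE, M. D. (2018). *Lectures on the Poisson Process.* Cambridge Univ. Press.

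PAOURIS, G. and VALETTAS, P. (2018). A Gaussian small deviation inequality for convex functions. *Ann. Probab.* **46** 1441–1454.

WU, L. (2000). A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probab. Theory Related Fields* **118** 427–438.
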